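# A Short Proof of the Reliable Causal Cone Theorem for Asynchronous Byzantine Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In asynchronous systems with at most $f$ byzantine agents, a correct agent can hope that an event occurred only if some occurrence of it lies in the agent's reliable causal cone. Kuznets, Prosperi, Schmid, and Fruzsa proved this for non-excluding contexts with gullible, correctable, and delayable agents. We give a short proof in the same model and under the same assumptions. It rests on one observation: a fault-free cut of a run can be replayed whenever the messages entering it from outside have at most $f$ senders. The same observation, applied to a different cut, yields their necessary condition for a multipede.

## 1 Introduction

What an asynchronous agent can know is limited by the messages that reach it. Chandy and Misra [2] made this precise by showing that learning about a remote event requires a causal chain in the sense of Lamport [7]. A companion fact underlies distributed snapshots [1, 8]. Suppose a run is cut off at a separate time for each agent. The result is again a possible execution, provided it has no *orphans*, i.e., messages that have been received but not yet sent (see, e.g., [5]).

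With *byzantine* agents, a causal chain may carry fabricated information. Kuznets, Prosperi, Schmid, and Fruzsa [6] analyzed this situation in an extension of the runs-and-systems framework [3]. They replaced knowledge by *hope*, which is knowledge relative to one's own correctness. Their main theorem [6, Thm. 13] states that hope for an event requires a causal chain whose participants are still correct when they pass the information on. Later, Schlögl and Schmid [9] provided sufficient conditions for gaining belief in this framework. We know of no proof of the necessity theorem other than the original one.

The work in that proof is done by a cone-equivalent run construction [6, Lemma 10]. Nodes are divided into three classes, and the outcome of every round is prescribed by three kinds of interventions. It must then be shown that some legal choices of the adversary produce these outcomes. This takes a simultaneous induction with a separate step for each class, followed by a six-way case analysis of message deliveries.

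**Major contributions:** We prove the theorem of [6] at full strength, i.e., for every $f$, all protocols, and all non-excluding contexts with gullible and correctable agents (delayability follows from gullibility). The proof goes through a byzantine version of the snapshot fact: *orphans are harmless if they have at most $f$ senders, because these senders can forge them*. Three things make it simpler.

- The construction distinguishes only the inside and the outside of a cut. It involves neither causal paths nor the question of who is faulty outside the cut.
- We prescribe the adversary's choices rather than their outcomes. The new run sends a subset of the old messages at their old times, which settles all deliveries at once.
- The forging agents need not be faulty in the given run. The necessary condition for multipedes [6, Thm. 15] therefore follows, under the same assumptions, without a second run construction.

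Several ingredients are borrowed. Letting faulty agents reproduce messages from another run is a classical device [4]. From [6] we take its implementation by unrecorded byzantine sends, the reuse of the old choices at the preserved nodes, and the use of correctability to neutralize the fault filter. Our part is the reduction to cuts and orphans and the resulting direct verification. Only definitions are assumed from [6].

**Paper organization:** Sect. 2 recalls the model. Sect. 3 shows how to replay a cut. The main theorem is derived in Sect. 4 and the condition for multipedes in Sect. 5. Sect. 6 concludes. The appendix, which neither theorem needs, recovers the exact construction of [6, Lemma 10].

## 2 The Byzantine Runs-and-Systems Framework

We recall the model of [6] in running text, with defined terms in italics.

There are *agents* $\mathcal A=\{1,\dots,n\}$ and *timestamps* $m\in\mathbb N$. A *node* is a pair $(j,m)\in\mathcal A\times\mathbb N$. A *run* $r$ is a sequence of global states $r(m)$. Each consists of a full record of the past and a *local state* $r_j(m)$ for every agent $j$. Actions and events are jointly called *haps*. A hap of $j$ in the round from $m$ to $m+1$ is said to happen *at* $(j,m)$, and *before* $t$ if $m<t$.

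The sets $\mathit{GEvents}_j$ of events of different agents are disjoint. Each consists of the *correct events* of $j$, the event $go(j)$ that lets $j$ act, and a set $\mathit{FEvents}_j$ of *faults*. The faults are:

- the scheduling failures $\mathit{sleep}(j)$ and $\mathit{hibernate}(j)$;
- the byzantine events $\mathit{fake}(j,E)$, where $j$ perceives an event $E$ that did not happen;
- the byzantine events $\mathit{fake}(j,A\mapsto A')$, where $j$ performs $A$ but records $A'$. Either may be the non-action $\mathbf{noop}$.

Actions performed according to the protocol are *correct actions*. A correct action or event $O$ is recorded by its agent as a local action or event $\mathit{local}(O)$, respectively. A local hap $o$ *occurs correctly* at a node if a correct hap $O$ with $\mathit{local}(O)=o$ happens there.

We identify a *message* from $k$ to $j$ with the action $V=\mathit{gsend}(k,j,\mu,id)$. It is *sent* at $(k,m)$ if $V$ or some $\mathit{fake}(k,V\mapsto A')$ happens there. Its *delivery* is the correct event $\mathit{grecv}(j,k,\mu,id)$ of $j$. Its *forgery* is the fault $\mathit{fake}(k,V\mapsto\mathbf{noop})$. The identifier $id$ of a correct send injectively encodes the sender, recipient, content, copy number, and timestamp.

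A set of events is *$m$-coherent* if, for each agent $j$:

1. it contains at most one of $go(j)$, $\mathit{sleep}(j)$, and $\mathit{hibernate}(j)$;
2. it does not contain both a correct and a byzantine event that $j$ perceives alike;
3. each byzantine send of $j$ has an identifier that a correct send of that content to that recipient could have at $(j,m)$.

The *environment's protocol* provides a nonempty family $P_\epsilon(m)$ of $m$-coherent sets. Hence a message can be sent only at the node named in its identifier. Agent $j$'s *protocol* $P_j$ maps every local state to a nonempty family of sets of actions. Given a bound $f\ge0$, the round from $m$ to $m+1$ proceeds as follows.

1. **Choice.** The adversary picks $X\in P_\epsilon(m)$ and, for each $j$, a set $A_j\in P_j(r_j(m))$.
2. **Fault filter.** If more than $f$ agents have a fault in the past or in $X$, all faults are deleted from $X$.
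3. **Actions.** Agent $j$ performs the actions $A_j$, labeled with $(j,m)$, if $go(j)\in X$. Otherwise it performs no correct action.
4. **Delivery filter.** A delivery is deleted from $X$ unless its message is sent in this or an earlier round. All remaining events happen.
5. **Update.** The haps are added to the record. The state $r_j(m+1)$ is a fixed function of $r_j(m)$ and the haps at $(j,m)$.

(In [6], Step 4 precedes Step 3 and anticipates its result. The order is immaterial, since only deliveries are deleted in Step 4.)

A run that starts in an allowed initial state and proceeds in this way is *transitional*. At most $f$ agents ever have a fault in such a run. Since protocols always offer a choice, any finite sequence of legal rounds can be continued forever.

An *agent-context* $\chi$ fixes $f$, the protocols, the initial states, and a set $R^\chi$ of admissible transitional runs. It is *non-excluding* if every finite prefix of a transitional run extends to a run in $R^\chi$. Agent $j$ is called

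- *correctable* if $X\setminus\mathit{FEvents}_j\in P_\epsilon(m)$,
- *gullible* if $(X\setminus\mathit{GEvents}_j)\cup Y\in P_\epsilon(m)$ for every $Y\subseteq\mathit{FEvents}_j$ that makes this set $m$-coherent,

in each case for all $m$ and all $X\in P_\epsilon(m)$. Being *delayable* is the case $Y=\varnothing$ of being gullible, so we do not list it as a separate assumption.

A node $(j,m)$ is *correct* if $j$ has no fault before $m$. In an *interpreted system* $\mathcal I=(R^\chi,\pi)$, the atom $\mathit{correct}_i$ holds at $(r,t)$ iff $(i,t)$ is correct in $r$. The atom $\overline{\mathit{occurred}}(o)$ holds at $(r,t)$ iff $o$ occurs correctly in $r$ before $t$. The formula $K_i\varphi$ holds at $(r,t)$ iff $\varphi$ holds at all $(r',t')$ with $r'\in R^\chi$ and $r'_i(t')=r_i(t)$. Finally, *hope* is defined by

$$H_i\varphi\;:=\;\mathit{correct}_i\to K_i(\mathit{correct}_i\to\varphi).$$

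## 3 Run Modifications: Replaying a Cut

We want to keep an initial segment of each agent's timeline and erase the rest. The obstacle is that the kept part may receive messages from the erased part. We let the senders forge these messages and do nothing else.

**Definition 1.** A *$t$-cut* is a set $C\subseteq\mathcal A\times\{0,\dots,t\}$ such that $(j,m+1)\in C$ implies $(j,m)\in C$. It is *fault-free* in a run $r$ if no fault happens at its nodes before $t$. An *orphan* of $C$ in $r$ is a message sent at a node outside $C$ and delivered at a node $(j,m)$ with $(j,m+1)\in C$.

Orphans are always sent before $t$. Both theorems use the next lemma with $M$ equal to the set of orphans. A larger $M$ is needed only in the appendix.

**Lemma 2 (Replay).** *Let all agents be gullible and correctable, and let $C$ be a fault-free $t$-cut in a transitional run $r$. Among the messages sent outside $C$ before $t$, let $M$ be a set that contains all orphans and has at most $f$ senders, and call the others dropped. Then there is a transitional run $r'$ with $r'(0)=r(0)$ such that:*

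*(A) at each $(j,m)\notin C$ with $m<t$, the haps of $r'$ are exactly the forgeries of those messages of $M$ that are sent there in $r$;*

*(B) at each $(j,m)\in C$ with $m<t$, the haps of $r'$ are those of $r$, minus the deliveries of dropped messages;*

*(C) $r'_j(m)=r_j(m)$ for all $(j,m)\in C$.*

*Proof.* Let $X^m$ and $A^m_j$ be choices that generate $r$. We may assume that the fault filter deletes nothing in $r$, because correctability allows the adversary to choose the filtered set in the first place. For $m<t$, put $Y^m:=\bigcup_jY^m_j$, where

$$
Y^m_j:=\begin{cases}
X^m\cap\mathit{GEvents}_j&\text{if }(j,m)\in C,\\
\{\mathit{fake}(j,V\mapsto\mathbf{noop})\mid V\in M\text{ is sent at }(j,m)\text{ in }r\}&\text{otherwise.}
\end{cases}
$$

Coherence is a condition on each agent separately, and the sets of forgeries satisfy it since their identifiers name the right node. So gullibility, applied to one agent at a time, gives $Y^m\in P_\epsilon(m)$.

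Start $r'$ at $r(0)$. For $m<t$, choose the events $Y^m$. For agent $j$, choose $A^m_j$ if $(j,m)\in C$, and any member of $P_j(r'_j(m))$ otherwise. Steps 2–5 are defined for arbitrary choices, so this determines $r'$ up to time $t$. We check at the end that choosing $A^m_j$ is legal.

As $C$ is fault-free, the only faults in the sets $Y^m$ are the forgeries. They belong to at most $f$ agents, so the fault filter deletes nothing in $r'$ either. Outside $C$ there is no $go$ event, and (A) follows.

At a node of $C$, both runs make the same choices, so their haps can differ only in deliveries. Together with (A), this shows that, before $t$, the run $r'$ sends exactly the undropped messages of $r$, each at its original node. Thus the delivery filter in $r'$ rejects the deliveries of dropped messages and treats all others as it does in $r$. This is (B).

If $(j,m+1)\in C$, no dropped message is delivered at $(j,m)$ in $r$, for it would be an orphan. By (B), both runs then have the same haps at $(j,m)$. Now (C) follows by induction on $m$.

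Finally, (C) gives $A^m_j\in P_j(r_j(m))=P_j(r'_j(m))$ for $(j,m)\in C$. All our choices were therefore legal, and we continue $r'$ from time $t$ in any legal way. ∎

**Corollary 3.** *Let $\chi$ be non-excluding with all agents gullible and correctable, let $\mathcal I=(R^\chi,\pi)$, and let $\theta=(i,t)$ be correct in $r\in R^\chi$. Let $C\ni\theta$ be a fault-free $t$-cut in $r$ whose orphans have at most $f$ senders. If $(\mathcal I,r,t)\models H_i\,\overline{\mathit{occurred}}(o)$, then $o$ occurs correctly in $r$ at a node of $C$.*

*Proof.* Apply Lemma 2 with $M$ the set of orphans. As $\chi$ is non-excluding, we may take $r'\in R^\chi$. By (C), $r'_i(t)=r_i(t)$. All nodes $(i,m)$ with $m\le t$ lie in $C$, so $\theta$ is correct in $r'$ by (B). Hope now implies that $o$ occurs correctly in $r'$ before $t$. This occurrence lies in $C$ by (A), and it is present in $r$ by (B). ∎

## 4 Hope and the Reliable Causal Cone

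The reliable causal cone is obtained by tracing messages backwards and stopping at faulty senders. Its orphans therefore come from faulty agents, of which there are at most $f$. To make this precise, we recall the definitions from [6].

**Definition 4.** The *causal links* of a run $r$ are the *local links* $(j,m)\to(j,m+1)$ and the *message links* $(k,z)\to(j,m+1)$, where a message sent at $(k,z)$ is delivered at $(j,m)$. A *causal path* is a sequence of one or more nodes, each linked to the next. It is *reliable* if its last node is correct and $(j,m+1)$ is correct for each of its other nodes $(j,m)$. The *reliable causal cone* $\blacktriangleright^r_\theta$ consists of the nodes that have a reliable path to $\theta$.

In a transitional run, no message is delivered in a round earlier than the one in which it is sent. Timestamps thus strictly increase along links.

**Theorem 5** ([6, Thm. 13]). *Let $\chi$ be a non-excluding agent-context with all agents gullible and correctable, and let $\theta=(i,t)$ be correct in $r\in R^\chi$. If a local event or action $o$ does not occur correctly in $r$ at any node of $\blacktriangleright^r_\theta$, then for every $\mathcal I=(R^\chi,\pi)$,*

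$$(\mathcal I,r,t)\not\models H_i\,\overline{\mathit{occurred}}(o).$$

*Proof.* Let $C:={\blacktriangleright^r_\theta}$. It contains $\theta$, and for each of its other nodes $(j,m)$ we have $m<t$ and $(j,m+1)$ correct. So all nodes of $C$ are correct, and no fault happens at them before $t$. Prepending a link to a reliable path shows that

$$(k,z)\to\zeta\in C\ \text{ and }\ (k,z+1)\text{ is correct}\quad\Longrightarrow\quad(k,z)\in C.\tag{1}$$

For local links, (1) shows that $C$ is a $t$-cut. For message links, it shows that the sender of every orphan has a fault in $r$. There are at most $f$ such agents, so Corollary 3 applies. ∎

## 5 A Necessary Condition for Multipedes

An agent must also allow for faults that could have happened but did not. Corollary 3 already covers these, since it does not ask the senders of orphans to be faulty.

Following [6], the *fault buffer* of $\theta=(i,t)$ in $r$ consists of the nodes $(j,m)$ with $m<t$ that have a causal path to $\theta$ and for which $(j,m+1)$ is not correct. Let $\mathit{Byz}^r_\theta$ be the set of agents with a node in the fault buffer.

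**Theorem 6** ([6, Thm. 15]). *Let $\chi$ be a non-excluding agent-context with all agents gullible and correctable, let $\mathcal I=(R^\chi,\pi)$, and let $\theta=(i,t)$ be correct in $r\in R^\chi$. Suppose $(\mathcal I,r,t)\models H_i\,\overline{\mathit{occurred}}(o)$. Then for every $S\subseteq\mathcal A\setminus(\{i\}\cup\mathit{Byz}^r_\theta)$ with $|S|\le f-|\mathit{Byz}^r_\theta|$, some causal path in $r$ leads from a correct occurrence of $o$ to $\theta$ and avoids all agents of $S\cup\mathit{Byz}^r_\theta$.*

*Proof.* Put $D:=S\cup\mathit{Byz}^r_\theta$. Then $|D|\le f$, and $i\notin D$ because $\theta$ is correct. Let $C$ consist of the nodes that have a causal path to $\theta$ avoiding the agents of $D$. This is a $t$-cut containing $\theta$. It is fault-free, since a fault at $(j,m)\in C$ with $m<t$ would put $j$ into $\mathit{Byz}^r_\theta$. The sender of every orphan belongs to $D$, since otherwise the sending node would lie in $C$. So Corollary 3 applies. ∎

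In [6], the hypothesis of this theorem is also phrased as the existence of a *multipede*: in every $\hat r\in R^\chi$ with $\hat r_i(t)=r_i(t)$, the event $o$ occurs correctly in $\blacktriangleright^{\hat r}_\theta$. The argument works for this reading too. In the proof of Corollary 3, use delayability to make the round of $r'$ from $t$ to $t+1$ empty before extending to an admissible run. A multipede then supplies a correct occurrence of $o$ in $r'$ before $t$, which is all that hope was used for.

The proof of Theorem 6 in [6] modifies the run a second time, marking agents as faulty while keeping their correct events. The environment's ability to do this is a separate assumption in [9], called *fallibility*. Our proof does not need it.

## 6 Conclusions

For non-excluding asynchronous contexts with gullible and correctable agents, both necessary conditions of [6] reduce to counting the senders of orphans. The reliable causal cone is a fault-free cut whose orphans come from agents that are faulty. The cuts behind the multipede condition have orphans from agents that might be faulty. A single replay construction handles both. Like the original theorems, these results give necessary conditions for hope only.

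## References

1. K. M. Chandy and L. Lamport. Distributed snapshots: Determining global states of distributed systems. *ACM Transactions on Computer Systems* 3(1), 1985.
2. K. M. Chandy and J. Misra. How processes learn. *Distributed Computing* 1(1), 1986.
3. R. Fagin, J. Y. Halpern, Y. Moses, and M. Y. Vardi. *Reasoning About Knowledge*. MIT Press, 1995.
4. M. J. Fischer, N. A. Lynch, and M. Merritt. Easy impossibility proofs for distributed consensus problems. *Distributed Computing* 1(1), 1986.
5. J.-M. Hélary, R. H. B. Netzer, and M. Raynal. Consistency issues in distributed checkpoints. *IEEE Transactions on Software Engineering* 25(2), 1999.
6. R. Kuznets, L. Prosperi, U. Schmid, and K. Fruzsa. Causality and epistemic reasoning in byzantine multi-agent systems. *TARK 2019*, EPTCS 297. arXiv:1907.09112.
7. L. Lamport. Time, clocks, and the ordering of events in a distributed system. *Communications of the ACM* 21(7), 1978.
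8. F. Mattern. Virtual time and global states of distributed systems. In *Parallel and Distributed Algorithms*, North-Holland, 1989.
9. T. Schlögl and U. Schmid. A sufficient condition for gaining belief in byzantine fault-tolerant distributed systems. 2023. arXiv:2304.00389.

## Appendix

### The cone-equivalent run

Lemma 2 also yields the particular run constructed in [6]. We state that result with its three interventions written out. It uses the fault $\mathit{fail}(j):=\mathit{fake}(j,\mathbf{noop}\mapsto\mathbf{noop})$, which sends nothing and is ignored when local states are updated.

**Lemma A.7** ([6, Lemma 10]). *Let all agents be gullible and correctable. Let $\theta=(i,t)$ be correct in a transitional run $r$, with reliable causal cone $C$ and fault buffer $B$. Let $r'$ start at $r(0)$, proceed legally from time $t$ on, and be updated before $t$ with the following haps at each node $(j,m)$:*

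- *in $C$: those of $r$, minus the deliveries of messages sent outside $C\cup B$;*
- *in $B$: $\mathit{fail}(j)$ and the forgeries of all messages sent there in $r$;*
- *elsewhere: none.*

*Then:*

*(a) $r'_j(m)=r_j(m)$ for all $(j,m)\in C$;*

*(b) $r'_i(m)=r_i(m)$ for all $m\le t$;*

*(c) before $t$, faults happen in $r'$ exactly at the nodes of $B$;*

*(d) every node $(j,m)$ with $m\le t$ that is correct in $r$ is correct in $r'$;*

*(e) for $m\le t$, no more agents are faulty by time $m$ in $r'$ than in $r$, and hence at most $f$;*

*(f) $r'$ is transitional.*

*Proof.* As shown in the proof of Theorem 5, $C$ is a fault-free $t$-cut, and $(j,m+1)$ is correct for every $(j,m)\in C$ with $m<t$. (That argument used only that $r$ is transitional and $\theta$ is correct.) So $B$ and $C$ are disjoint, and (c) holds. Statements (d) and (e) follow because $(j,m+1)$ is not correct in $r$ for any $(j,m)\in B$.

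Let $M$ be the set of all messages sent in $r$ at nodes of $B$. It has at most $f$ senders and, by (1), contains all orphans of $C$. The run built in Lemma 2 has exactly the prescribed haps before $t$, except that it lacks the events $\mathit{fail}(j)$.

Add $\mathit{fail}(j)$ to $Y^m_j$ for each $(j,m)\in B$. Gullibility allows this, since $Y^m_j$ remains a coherent set of faults. The fault filter still deletes nothing, since all faults belong to agents that are faulty in $r$. No other hap and no local state changes. The first $t$ rounds of $r'$ are thus generated by legal choices, which proves (f). Statement (a) is Lemma 2(C), and (b) is a special case of (a). ∎
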